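# A Least-Squares Proof of the Second-Order Necessary Optimality Condition of He and Sun

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Sun obtained a second-order necessary condition for minimizing $f(x)$ subject to $G(x)\in C$ in finite dimensions, where $f$ and $G$ are twice continuously differentiable, $C$ is closed and convex, and a second-order Abadie constraint qualification holds in a critical direction. For general $C$ the condition is asymptotic and requires a second-order subproblem to be feasible. For polyhedral $C$ it is exact. We prove both forms by one construction, in which the multipliers are read off from points of least norm. No conjugate function, duality theorem or theorem of the alternative is used. The proof also removes the assumption, made for general $C$, that a Lagrange multiplier exists.

**Key words:** *second-order optimality conditions, Abadie constraint qualification, least squares*

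**Mathematics Subject Classification:** *90C30, 90C46*

## 1 Introduction

We give an elementary proof of the second-order necessary optimality condition of He and Sun [5, Theorems 2.4 and 2.5]. It concerns problems with twice continuously differentiable data and a constraint $G(x)\in C$, with $C$ closed and convex. In place of Robinson's constraint qualification (CQ), it assumes the weaker second-order Abadie CQ. Related second-order CQs for nonlinear programs go back to Ben-Tal [1] and Kawasaki [9]. Under such a CQ, Taylor's formula yields a primal inequality at once, and the work lies in passing from that inequality to multipliers. In [5] this is done twice: by conjugate calculus for general $C$, and by the duality theory of piecewise linear-quadratic functions for polyhedral $C$.

Here the primal inequality is read as saying that a certain closed convex set misses the origin. Its point of least norm supplies an approximate multiplier, and three substitutions into one inequality prove the general theorem. For polyhedral $C$ the same multipliers are bounded, and any cluster point proves the exact theorem. No step of the proofs depends on a cited result. The origins of the ideas are given after each theorem, and the comparison with earlier proofs is at the end of Section 2.

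## 2 A Least-Squares Proof of the Second-Order Condition

We begin with the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in K, \tag{2.1}$$

in which $K\subset\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable.

The notation follows [4, 5]. Norms are Euclidean and $A^*$ is the transpose of $A$. A set $S$ has closure $\overline S$ and support function $\sigma_S(\lambda):=\sup_{z\in S}\langle\lambda,z\rangle$. If $S$ is closed and convex, its tangent and normal cones at $x\in S$ are

$$T_S(x)=\overline{\{\theta(u-x):\theta\ge0,\ u\in S\}},\qquad N_S(x)=\{\lambda:\langle\lambda,u-x\rangle\le0\text{ for all }u\in S\}.$$

For any closed $S$, the *outer second-order tangent set* at $x\in S$ in the direction $h$ is

$$T_S^2(x,h):=\{w:\ x+t_jh+\tfrac12t_j^2w_j\in S\text{ for some }t_j\downarrow0\text{ and }w_j\to w\}.$$

A diagonal sequence shows that this set is closed. The first two propositions are standard (see [4, Section 3.2]), and we include their proofs.

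**Proposition 2.1.** *Let $x_0$ be a local solution of (2.1) and let $Df(x_0)h\le0$. Then $Df(x_0)w+D^2f(x_0)(h,h)\ge0$ for all $w\in T_K^2(x_0,h)$.*

*Proof.* Take $x_j=x_0+t_jh+\frac12t_j^2w_j\in K$ with $t_j\downarrow0$ and $w_j\to w$. For large $j$,

$$0\le f(x_j)-f(x_0)=t_jDf(x_0)h+\tfrac12t_j^2\big[Df(x_0)w+D^2f(x_0)(h,h)\big]+o(t_j^2).$$

Drop the nonpositive term $t_jDf(x_0)h$, divide by $t_j^2$, and let $j\to\infty$. □

We turn to the problem

$$\min\ f(x)\quad\text{subject to}\quad G(x)\in C, \tag{2.2}$$

with $G:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable and $C\subset\mathbb R^m$ closed and convex. Its feasible set is $K=G^{-1}(C)$. Given $x_0\in K$ and $h\in\mathbb R^n$, we abbreviate

$$c:=Df(x_0),\qquad A:=DG(x_0),\qquad a:=D^2f(x_0)(h,h),\qquad b:=D^2G(x_0)(h,h),$$

$$\mathcal O:=T_C^2(G(x_0),Ah).$$

**Proposition 2.2.** $\mathcal O+T_C(G(x_0))=\mathcal O$.

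*Proof.* Let $z\in\mathcal O$, and take $u_j=G(x_0)+t_jAh+\frac12t_j^2z_j\in C$ with $t_j\downarrow0$ and $z_j\to z$. Let $u\in C$ and $\theta\ge0$. For large $j$, the convex set $C$ contains

$$u_j+\tfrac12t_j^2\theta(u-u_j)=G(x_0)+t_jAh+\tfrac12t_j^2\big[z_j+\theta(u-u_j)\big].$$

Hence $z+\theta(u-G(x_0))\in\mathcal O$. As $\mathcal O$ is closed, $z+T_C(G(x_0))\subset\mathcal O$. The reverse inclusion holds because $0\in T_C(G(x_0))$. □

The *critical cone* is $C(x_0):=\{h:Ah\in T_C(G(x_0)),\ \langle c,h\rangle\le0\}$. Following [5], the *second-order Abadie CQ* holds at $x_0$ in the direction $h$ if

$$T_K^2(x_0,h)=\{w:Aw+b\in\mathcal O\}\ne\emptyset. \tag{2.3}$$

Nonemptiness is part of the definition in [5] as well. Put

$$\Lambda(x_0,y):=\{\lambda\in N_C(G(x_0)):A^*\lambda=-y\},$$

so that $\Lambda(x_0):=\Lambda(x_0,c)$ is the set of Lagrange multipliers. Our only tool for producing multipliers is the familiar nearest-point inequality, the most elementary form of separation.

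**Proposition 2.3.** *A nonempty closed convex set $E$ in a Euclidean space has a point $\bar e$ of least norm, and $\langle\bar e,e\rangle\ge\|\bar e\|^2$ for all $e\in E$.*

*Proof.* The point exists because $E$ meets every closed ball in a compact set. For $e\in E$, the function $t\mapsto\|\bar e+t(e-\bar e)\|^2$ on $[0,1]$ is least at $t=0$. Its derivative there, $2\langle\bar e,e-\bar e\rangle$, is therefore nonnegative. □

The next theorem is [5, Theorem 2.4], with the hypothesis $\Lambda(x_0)\ne\emptyset$ removed and the estimates (2.4) added. As in [5], the upper limit in (2.5) allows the value $y=Df(x_0)$.

**Theorem 2.4.** *Let $x_0$ be a local solution of (2.2), let $h\in C(x_0)$, and suppose that (2.3) holds. Let $\mathcal T\subset\mathcal O$ be convex, put $M:=\mathcal T+T_C(G(x_0))-b$, and suppose that $Aw_0\in\overline M$ for some $w_0$. Then for every integer $k>\|w_0\|$ there is $\lambda_k\in N_C(G(x_0))$ with*

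$$a+\langle\lambda_k,b\rangle-\sigma_{\mathcal T}(\lambda_k)\ge-\frac1k,\qquad \|c+A^*\lambda_k\|\le\frac{a+\langle c,w_0\rangle+1}{k}. \tag{2.4}$$

*Consequently,*

$$\limsup_{y\to Df(x_0)}\ \sup_{\lambda\in\Lambda(x_0,y)}\big\{D^2f(x_0)(h,h)+\langle\lambda,D^2G(x_0)(h,h)\rangle-\sigma_{\mathcal T}(\lambda)\big\}\ge0. \tag{2.5}$$

*Proof.* Since $\mathcal O$ is closed, Proposition 2.2 gives $\overline M\subset\mathcal O-b$. By (2.3) and Proposition 2.1,

$$a+\langle c,w\rangle\ge0\quad\text{whenever }Aw\in\overline M. \tag{2.6}$$

Therefore the origin of $\mathbb R^m\times\mathbb R$ does not belong to

$$E_k:=\Big\{\big(Aw-z,\ a+\langle c,w\rangle+\tfrac1k\big):\ \|w-w_0\|\le k,\ z\in\overline M\Big\}.$$

This set is nonempty and convex. It is closed, being the sum of a compact set and a closed set. Let $(p_k,s_k)$ be its point of least norm. By Proposition 2.3,

$$\langle p_k,Aw-z\rangle+s_k\big(a+\langle c,w\rangle+\tfrac1k\big)\ \ge\ \|p_k\|^2+s_k^2\ >\ 0 \tag{2.7}$$

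whenever $\|w-w_0\|\le k$ and $z\in\overline M$. We make three substitutions in (2.7).

(i) Take $w=w_0$ and $z=Aw_0$. In view of (2.6), this gives $s_k>0$. Define $\lambda_k:=p_k/s_k$.

(ii) Take $w=0$ and $z=\tau+v-b$, with $\tau\in\mathcal T$ and $v\in T_C(G(x_0))$. Division by $s_k$ gives

$$\langle\lambda_k,\tau\rangle+\langle\lambda_k,v\rangle\le a+\langle\lambda_k,b\rangle+\tfrac1k.$$

Here $\mathcal T\ne\emptyset$ because $\overline M\ne\emptyset$, and $v$ ranges over a cone. So $\langle\lambda_k,v\rangle\le0$ for all such $v$, which means that $\lambda_k\in N_C(G(x_0))$. Setting $v=0$ and taking the supremum over $\tau$ proves the first estimate in (2.4).

(iii) Take $w=w_0-u$ and $z=Aw_0$, with $\|u\|\le k$. Division by $s_k$ gives

$$\langle c+A^*\lambda_k,u\rangle\le a+\langle c,w_0\rangle+\tfrac1k.$$

Maximizing over $u$ proves the second estimate in (2.4).

Finally, $y_k:=-A^*\lambda_k\to c$ and $\lambda_k\in\Lambda(x_0,y_k)$, so (2.5) follows. □

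**Remark.** Obtaining multipliers as scaled residuals of a quadratic minimization is the idea of McShane's penalty proof [11]. It was applied to convex programs in [3], where truncation to growing balls also appears, and to linear programming duality in [10]. The passage from (2.6) to (2.5) is a known fact of asymptotic duality; see [12, Corollary 16.3.1] and compare [7]. Our contribution is the direct argument through $E_k$, whose multipliers also settle the polyhedral case.

The next theorem is [5, Theorem 2.5], stated with a single multiplier that satisfies the inequality.

**Theorem 2.5.** *Let $C$ be polyhedral, let $x_0$ be a local solution of (2.2), let $h\in C(x_0)$, and suppose that (2.3) holds. Then there is $\lambda\in\Lambda(x_0)$ with*

$$D^2f(x_0)(h,h)+\langle\lambda,D^2G(x_0)(h,h)\rangle\ge0.$$

*In particular, $\Lambda(x_0)$ is nonempty and the supremum of the left side over $\Lambda(x_0)$ is nonnegative.*

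*Proof.* Write $C=\{u:\langle q_i,u\rangle\le\beta_i,\ i=1,\dots,\ell\}$ and let

$$I:=\{i:\langle q_i,G(x_0)\rangle=\beta_i,\ \langle q_i,Ah\rangle=0\}.$$

Since $Ah\in T_C(G(x_0))$, each $i\notin I$ satisfies $\langle q_i,G(x_0)\rangle<\beta_i$ or $\langle q_i,Ah\rangle<0$. Thus, for bounded $z$ and small $t>0$, the point $G(x_0)+tAh+\frac12t^2z$ lies in $C$ exactly when $\langle q_i,z\rangle\le0$ for all $i\in I$. Hence $\mathcal O=\{z:\langle q_i,z\rangle\le0,\ i\in I\}$.

Carry out the preceding construction with $\mathcal T=\mathcal O$. Then $M=\mathcal O-b$ is a polyhedron, $w_0$ exists by (2.3), and $\sigma_{\mathcal T}\ge0$ because $0\in\mathcal O$. By (2.4) and the closedness of $N_C(G(x_0))$, any cluster point of $\{\lambda_k\}$ has the required properties. It remains to show that $\{\lambda_k\}$ is bounded.

Let $(w_k,z_k)$ be a pair that produces the point $(p_k,s_k)$ of $E_k$, so that $p_k=Aw_k-z_k$. Putting $w=w_k$ in (2.7) gives $\langle p_k,z-z_k\rangle\le0$ for all $z\in M$, that is, $p_k\in N_M(z_k)$. The polyhedron $M$ has only finitely many normal cones, since $N_M(z)$ depends only on which inequalities are active at $z$.

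If $\{\lambda_k\}$ is unbounded, we can therefore pass to a subsequence on which $\|\lambda_k\|\to\infty$, the cone $N_M(z_k)$ is constant, and

$$\frac{p_k}{\|p_k\|}=\frac{\lambda_k}{\|\lambda_k\|}\to\nu,\qquad\|\nu\|=1.$$

Then $\nu\in N_M(z_k)$ for each $k$ in the subsequence. Also $A^*\nu=0$, because $A^*\lambda_k\to-c$. As $Aw_0\in M$, we obtain

$$\langle\nu,p_k\rangle=\langle\nu,Aw_k-z_k\rangle=\langle\nu,Aw_0-z_k\rangle\le0.$$

Dividing by $\|p_k\|$ and passing to the limit gives $1\le0$, a contradiction. □

**Remark.** The last step adapts the sign argument by which Bertsekas and Ozdaglar [2] show that linear constraints are pseudonormal.

The following variant of a textbook duality-gap example shows that Theorem 2.5 fails without polyhedrality. It also shows that the limit in (2.5) is needed even when $\Lambda(x_0)\neq\emptyset$.

**Example.** For $x\in\mathbb R^3$, let $f(x)=x_2$ and $G(x)=(x_1,\,x_2,\,x_1,\,x_2+x_3^2)$, and let

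$$C=\Big\{u\in\mathbb R^4:\ u_3\ge\sqrt{u_1^2+u_2^2},\ u_4\ge0\Big\}.$$

Then $K=\mathbb R_+\times\{0\}\times\mathbb R$, the point $x_0=0$ is optimal, and $h=(0,0,1)$ is critical. We have $Ah=0$, $a=0$, $b=(0,0,0,2)$ and $\mathcal O=C$. Both sets in (2.3) equal $K$, so Theorem 2.4 applies with $\mathcal T=C$ and $w_0=0$. The function $\sigma_{\mathcal T}$ vanishes on $N_C(0)=-C$, and

$$\Lambda(x_0)=\{(r,0,-r,-1):r\ge0\}.$$

The expression in braces in (2.5) thus equals $-2$ at every Lagrange multiplier. It equals $0$ at $\mu_k=(k,-1,-\sqrt{k^2+1},0)\in N_C(0)$, and $c+A^*\mu_k\to0$.

We close by comparing the argument with earlier proofs. The content of Propositions 2.1 and 2.2 is also used in [5], so the difference lies in what follows (2.6).

For general $C$, the only earlier proof we know is that of [5]. It introduces the function $g(x)=\inf\{\sigma_M(\lambda):A^*\lambda=x\}$, computes its conjugate, proves that it is proper, and identifies its closure both with a support function and with a lower limit. This uses [12, Theorems 12.2 and 16.3, Corollary 16.3.1]. It rests on two applications of the biconjugation theorem, one to the indicator of $M$ and one to $g$. Here the single inequality (2.7) replaces all of these steps.

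For polyhedral $C$, the proof in [5] starts afresh and invokes [13, Corollary 11.33] on piecewise linear-quadratic functions. The shortest alternative we know applies linear programming duality to (2.6); see [6, Lemma 1] for an argument of this kind. Quoting that duality theorem leaves out the essential step, because Theorem 2.5 itself contains Farkas' lemma: take $f$ and $G$ linear, $C=\mathbb R^m_-$ and $x_0=h=0$. Written out in the usual geometric way, that route needs a nearest-point argument together with the closedness of finitely generated cones (see [8]), and it still covers only polyhedral $C$. The proof above makes one nearest-point argument serve both theorems and does not need the closedness lemma.
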